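\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\SDP}{\mathrm{SDP}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Joint Spectral Radius Threshold for Computing Robust Invariant Sets around a Generic Attracting Equilibrium on the Switching Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue and Zhan compute robust invariant sets of discrete-time switched polynomial systems by a semi-definite program. We ask how much of the state-dependent switching rule their undiscounted program can use at an equilibrium shared by several locations. We assume that the cells have nondegenerate corners at the equilibrium, and that it attracts the trajectories staying in the ball of computation, for every choice of map on the switching surfaces. If the joint spectral radius of the linearizations is below one, the computed sets converge in measure to the largest set allowed by the polynomial Bellman inequalities. If it is above one, then, under an irreducibility condition satisfied by almost all linearizations, the program returns the empty set at every degree. We then add the pairwise products of the cell constraints to the program. Both statements hold for the new program with a second, no larger, growth rate. When that rate exceeds one and the system is irreducible, no polynomial solution of the Bellman inequalities gives a nonempty set. For a stable planar family with gain $a$, the two thresholds are exactly $a=1$ and $a=e^{\pi/2}$.
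\end{abstract}

\section{Introduction}
Invariant sets are a basic tool for proving that a disturbed system respects its state constraints \cite{blanchini}. For discrete-time polynomial systems with state-dependent switching, Xue and Zhan \cite{xz} describe the maximal robust invariant set by a Bellman type equation and relax this equation to a semi-definite program. The program looks for one polynomial $u$ that dominates the safety constraints and does not increase along trajectories, and it returns the set $\{u\le 0\}$. This set is proved to be safe. Whether it is nonempty, and whether it converges as the degree grows, is not addressed.

The program requires $u$ to be nonincreasing under each map only on the cell where that map is active. It therefore appears to exploit the switching rule. This matters most when several cells meet at a common equilibrium, because the rule may be the very reason that the equilibrium is stable. Both switched examples of \cite{xz} have a common equilibrium on the switching surface, although not an attracting one.

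In this paper we ask how much of the switching rule the program can use at an attracting common equilibrium. We work under Assumptions \ref{as:local} and \ref{as:global}, which require nondegenerate corners and attraction within the ball of computation. Our contributions are the following.
\begin{enumerate}
\item The threshold for the program of \cite{xz} is given by the joint spectral radius $\rho_1$ of the linearizations, which measures stability under \emph{arbitrary} switching and ignores the shape of the cells. The program converges if $\rho_1<1$. If $\rho_1>1$ and the system is irreducible, it returns the empty set at every degree. This can happen even when the safe set is invariant and the Euclidean norm is a strict Lyapunov function.
\item With one more multiplier for each pair of cell constraints, the program converges whenever $\rho_2<1$, where $\rho_2\le\rho_1$ depends on the cells. If $\rho_2>1$ and the system is irreducible, no polynomial satisfying the underlying inequalities gives a nonempty set. Thus no stronger certificate of nonnegativity can improve this threshold.
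\item When at least two cells meet at the equilibrium, irreducibility holds for almost all linearizations, simultaneously for all shapes of the cells.
\end{enumerate}
The limit set contains, up to a null set, every set that a polynomial solution can return. For undisturbed systems with nondegenerate maps it is the maximal robust invariant set up to a null set. The borderline cases $\rho_1=1$ and $\rho_2=1$ are not decided here.

\subsection*{Related Work}
Convergent outer approximations of invariant sets are given in \cite{khj}. Inner approximations for polynomial vector fields are studied in \cite{oth} under a condition on the average exit time. Neither work treats state-dependent switching.

The closest positive results concern arbitrary switching. Sum-of-squares forms approximate the joint spectral radius to any accuracy \cite{pj}, and stable switched linear systems have sum-of-squares Lyapunov certificates \cite{ap}. Ahmadi and Jungers \cite{aj} show that semi-definite programming finds a full-dimensional part of the region of attraction of a switched polynomial system when the joint spectral radius of the linearizations is below one. We show that, for the program of \cite{xz}, this hypothesis is essentially necessary even though the switching is constrained. We also obtain convergence in measure, and the amended program converges beyond this hypothesis.

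Products of linear cell constraints are a standard device in the S-procedure for piecewise linear systems \cite{jr}; see \cite{pp} for sum-of-squares methods for switched systems. What is new here is the threshold reached without such products, and the fact that pairs suffice. Stable systems without polynomial Lyapunov functions are known in continuous time, with recent examples in \cite{lf,zzg}.

Our proofs use several existing ideas. The comparison of lowest-order terms in Lemma \ref{lem:lead} is the usual argument that $x_1x_2$ is not in the quadratic module generated by $x_1$ and $x_2$. Taking a high power of a Lyapunov form comes from \cite{ap}, and Lemma \ref{lem:graded} is a version, with constraints and parameters, of Scheiderer's theorem \cite{sch} used there. Lemma \ref{lem:glue} is an elementary local-global principle of the kind developed in \cite{bss}. Genericity rests on \cite{bggt}. The exact rate in Example \ref{ex:two} comes from the classical potential theory of Zolotarev's problem \cite{gonchar}.

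\textit{Organization of the paper.} Section \ref{sec:pre} states the programs, the assumptions and the two rates. Section \ref{sec:main} proves the thresholds. Section \ref{sec:ex} solves two examples exactly, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
This section describes the systems and programs of interest and defines the two growth rates.

\subsection{Problem Description}
We write $|x|$ for the Euclidean norm on $\R^n$, $n\ge2$. A \emph{form} is a homogeneous polynomial. An \emph{$x$-form} is a polynomial in $(x,d)$ that is homogeneous in $x$, and $\m$ is the ideal generated by $x_1,\dots,x_n$. A \emph{quadratic module} is a subset of a ring that contains $1$ and is closed under addition and under multiplication by squares. We use the following theorem of Putinar and Jacobi.

\begin{lemma}[\cite{putinar,jacobi}; see {\cite[Ch.~5]{marshall}}]
\label{lem:rep}
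Let $\mathcal M$ be a quadratic module in a finitely generated commutative $\R$-algebra $\mathcal A$. Suppose that for each generator $a$ there is $c\in\R$ with $c\pm a\in\mathcal M$. If $q\in\mathcal A$ satisfies $\chi(q)>0$ for every $\R$-algebra homomorphism $\chi:\mathcal A\to\R$ that is nonnegative on $\mathcal M$, then $q\in\mathcal M$.
\end{lemma}

As in \cite{xz}, the space $\R^n$ is partitioned into cells $X_1,\dots,X_k$. The cell $X_i$ is defined by finitely many conditions $h_{i,j}\le0$ or $h_{i,j}<0$, with nonzero polynomials $h_{i,j}$. A state $x\in X_i$ moves to $f_i(x,d)$, where $f_i$ is polynomial and $d$ is any point of the nonempty set $D_i=\{d\mid p_{i,j}(d)\le0\ \forall j\}$. The safe set is $X=\{x\mid h_j(x)\le0\ \forall j\}$. The \emph{maximal robust invariant set} $\mathcal R_0$ consists of the states all of whose trajectories stay in $X$. The ball $B=\{g\ge0\}$, with $g=R-|x|^2$, contains $X$ and all its one-step successors. Put
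\[
H=\max_j\frac{h_j}{1+h_j^2},\qquad Y_i=\{x\in B\mid h_{i,j}(x)\le0\ \forall j\},\qquad K_i=Y_i\times D_i .
\]
The program of \cite{xz} certifies the Bellman inequalities
\begin{equation}
\label{eq:ineq}
u\ge H\ \text{ on }B,\qquad u(x)\ge u(f_i(x,d))\ \text{ on }K_i,\quad i=1,\dots,k,
\end{equation}
and returns $S(u)=\{x\in B\mid u(x)\le0\}$. We have set the discount factor to one, as recommended in \cite{xz}, since for smaller factors the returned set lies in the zero set of $u$.

\begin{definition}
Let $M_i^1\subset\R[x,d]$ be the quadratic module generated by $g$, the $-h_{i,j}$ and the $-p_{i,j}$. Let $M_i^2$ be generated by these polynomials and the products $h_{i,j}h_{i,j'}$, $j<j'$. For $\nu\in\{1,2\}$, the program $\SDP_\nu$ is
\begin{equation}
\label{eq:sdp}
\inf\int_Bu\,dx\quad\text{subject to}\quad u-u\circ f_i\in M_i^\nu\ \ \forall i,\qquad (1+h_j^2)u-h_j\in\Sigma+\Sigma g\ \ \forall j,
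\end{equation}
where $\Sigma$ denotes the sums of squares in $\R[x]$. At degree $N$, the polynomial $u$ and all sums of squares have degree at most $N$.
\end{definition}

Thus $\SDP_1$ is the program of \cite{xz}. Every feasible $u$ of either program satisfies \eqref{eq:ineq}.

The inequalities \eqref{eq:ineq} use closed cells. Accordingly, let
\[
\Gamma=\{(y,f_i(y,d))\mid (y,d)\in K_i,\ 1\le i\le k\}.
\]
A \emph{path} is a finite or infinite sequence in $B$ whose consecutive pairs belong to $\Gamma$. Let $L_0=\{i\mid 0\in Y_i\}$. For $i\in L_0$ let $I_i=\{j\mid h_{i,j}(0)=0\}$, and for $j\in I_i$ let $\ell_{i,j}(\xi)=-\nabla h_{i,j}(0)\cdot\xi$. The next two assumptions are in force throughout.

\begin{assumption}
\label{as:local}
We have $H(0)<0$ and $X\ne B$. For every location with a disturbance, one of the $p_{i,j}$ has the form $|d|^2-r_i$. For every $i\in L_0$, the polynomial $f_i(0,d)$ is identically zero, and some $\xi$ satisfies $\ell_{i,j}(\xi)>0$ for all $j\in I_i$.
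\end{assumption}

\begin{assumption}
\label{as:global}
Every infinite path converges to $0$, and every point of some neighborhood of $0$ starts an infinite path.
\end{assumption}

A ball constraint can be added to any compact $D_i$. It makes Lemma \ref{lem:rep} applicable, so that $M_i^\nu$ contains every polynomial that is positive on $K_i$. The last condition in Assumption \ref{as:local} is what we mean by a nondegenerate corner. Assumption \ref{as:global} allows trajectories to leave $B$.

The value function attached to \eqref{eq:ineq} and its negative set are
\[
\bar V(x)=\sup\{H(x_l)\mid x=x_0,\dots,x_l\text{ is a path},\ l\ge0\},\qquad \mathcal R^*=\{x\in B\mid\bar V(x)<0\}.
\]
Since $\Gamma$ is compact, $\bar V$ is a countable supremum of upper semicontinuous functions, and hence is measurable.

\begin{proposition}
\label{prop:limit}
We have $\mathcal R^*\subseteq\mathcal R_0$ and $\bar V\ge H(0)$ on $B$. Every polynomial satisfying \eqref{eq:ineq} has $u\ge\bar V$ on $B$, $S(u)\subseteq\mathcal R_0$ and $\vol(S(u)\setminus\mathcal R^*)=0$. If there are no disturbances and no Jacobian determinant $\det Df_i$ vanishes identically, then $\vol(\mathcal R_0\setminus\mathcal R^*)=0$.
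\end{proposition}
\begin{proof}
A trajectory starting in $B$ is a path up to and including its first point outside $X$. Hence $\bar V>0$ on $B\setminus\mathcal R_0$. A trajectory starting in $\mathcal R_0$ is an infinite path and converges to $0$, so $\bar V\ge H(0)$ there too. Applying \eqref{eq:ineq} along paths gives $u\ge\bar V$. Therefore $S(u)\subseteq\mathcal R_0$, and $S(u)\setminus\mathcal R^*$ lies in the zero set of $u$. This set is null because $u>0$ on $B\setminus X$.

In the last case, composing any $h_j$ or $h_{i,j}$ with finitely many of the $f_i$ gives a nonzero polynomial. Let $x\in\mathcal R_0$ avoid the countably many resulting zero sets. Its trajectory is the only maximal path from $x$, and along it $H(x_l)<0$ and $H(x_l)\to H(0)<0$. Thus $x\in\mathcal R^*$.
\end{proof}

\begin{definition}
The program $\SDP_\nu$ \emph{converges} if the following holds. Whenever $u_N$ is feasible at degree $N$ and its objective exceeds the infimum by $o(1)$, we have $u_N\to\bar V$ in $L^1(B)$ and $\vol(S(u_N)\,\triangle\,\mathcal R^*)\to0$.
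\end{definition}

\subsection{Two Growth Rates}
For $i\in L_0$ define
\[
A_i(d)=D_xf_i(0,d),\qquad C_i=\{\xi\mid\ell_{i,j}(\xi)\ge0\ \forall j\in I_i\},\qquad T_i^1=\R^n,\qquad T_i^2=C_i\cup(-C_i).
\]
Finitely many numbers have nonnegative pairwise products exactly when no two have opposite signs. Hence
\begin{equation}
\label{eq:pairs}
T_i^2=\{\xi\mid\ell_{i,j}(\xi)\ell_{i,j'}(\xi)\ge0\ \text{ for all }j<j'\text{ in }I_i\}.
\end{equation}

\begin{definition}
The rate $\rho_\nu$ is the infimum of the $\theta>0$ for which some positive definite form $P$ of positive degree satisfies
\begin{equation}
\label{eq:rate}
P(A_i(d)\xi)\le\theta^{\deg P}P(\xi)\qquad\forall i\in L_0,\ d\in D_i,\ \xi\in T_i^\nu .
\end{equation}
\end{definition}

Clearly $\rho_2\le\rho_1$. It is well known that $\rho_1$ is the joint spectral radius $\hat\rho$ of the compact set $\{A_i(d)\mid i\in L_0,\ d\in D_i\}$; cf.\ \cite{pj}. Indeed, iterating \eqref{eq:rate} gives $\hat\rho\le\rho_1$. Conversely, if $\theta>\hat\rho$, then in some norm all these matrices have operator norm below $\theta$ \cite{jungers}. Every norm is a uniform limit on the sphere of functions $(\sum_t(a_t\cdot\xi)^{2m})^{1/2m}$, and so $\rho_1\le\theta$.

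\begin{definition}
The system is \emph{$\nu$-irreducible} if there is no nonzero form whose real zero set $Z$ contains a nonzero vector and satisfies $A_i(d)(Z\cap T_i^\nu)\subseteq Z$ for all $i\in L_0$ and $d\in D_i$.
\end{definition}

A $2$-irreducible system is also $1$-irreducible.

\section{Thresholds for the Semi-definite Programs}
\label{sec:main}
Subsection \ref{sec:empty} shows that, for irreducible systems, $\SDP_\nu$ returns only the empty set when $\rho_\nu>1$, and that irreducibility is generic. Subsection \ref{sec:conv} proves convergence when $\rho_\nu<1$.

\subsection{Emptiness above the Threshold}
\label{sec:empty}
The obstruction is one of parity. A useful $u$ begins at the origin with a form of even degree, whereas an active cell constraint multiplied by a square begins with a form of odd degree.

\begin{lemma}
\label{lem:lead}
Let a polynomial $u$ satisfy \eqref{eq:ineq} with $S(u)\neq\emptyset$. Then $u$ is nonconstant, the lowest homogeneous part $P$ of $u-u(0)$ is nonnegative, and
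\begin{equation}
\label{eq:lead}
P(A_i(d)\xi)\le P(\xi)\qquad\forall i\in L_0,\ d\in D_i,\ \xi\in T_i^2 .
\end{equation}
If $u$ is feasible for $\SDP_1$, then \eqref{eq:lead} holds for all $\xi\in\R^n$.
\end{lemma}
\begin{proof}
Since $u>0$ on $B\setminus X$, it is nonconstant. By Assumption \ref{as:global}, $u\ge u(0)$ near the origin. Hence $P$ is nonnegative and has even degree $2r$. Fix $i\in L_0$ and $d\in D_i$, and put $q(x)=u(x)-u(f_i(x,d))$ and $F(x)=P(x)-P(A_i(d)x)$. Then $q-F\in\m^{2r+1}$.

If $\ell_{i,j}(\xi)>0$ for all $j\in I_i$, then $t\xi\in Y_i$ for small $t>0$, and so $F(\xi)\ge0$. Such $\xi$ are dense in $C_i$ by Assumption \ref{as:local}. As $F$ is even, \eqref{eq:lead} follows.

Now let $u$ be feasible for $\SDP_1$, and assume $F\ne0$. Substituting the fixed $d$ into the certificate writes $q$ as a finite sum of nonzero terms $s(x)^2\varphi(x)$, where $\varphi$ is a positive constant, $g$, or some $-h_{i,j}$. The lowest homogeneous part of such a term is of one of two kinds:
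\begin{enumerate}
\item a positive multiple of a square, of even degree, if $\varphi(0)>0$;
\item a square times $\ell_{i,j}$, of odd degree, if $\varphi=-h_{i,j}$ with $j\in I_i$.
\end{enumerate}
All these parts are nonzero and are nonnegative on $C_i$, which has interior points. Those of least degree therefore cannot cancel, and their sum is the lowest part $F$ of $q$. Since $F$ has even degree, they are all of the first kind. Thus $F$ is a sum of squares.
\end{proof}

\begin{theorem}
\label{thm:empty}
Let Assumptions \ref{as:local} and \ref{as:global} hold.
\begin{enumerate}
\item If the system is $1$-irreducible and $\rho_1>1$, then $S(u)=\emptyset$ for every feasible solution of $\SDP_1$, at every degree.
\item If the system is $2$-irreducible and $\rho_2>1$, then $S(u)=\emptyset$ for every polynomial satisfying \eqref{eq:ineq}, and in particular for every feasible solution of $\SDP_2$.
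\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $S(u)\ne\emptyset$ in case $\nu$. By Lemma \ref{lem:lead}, a nonzero nonnegative form $P$ satisfies \eqref{eq:rate} with $\theta=1$. Its real zero set $Z$ then satisfies $A_i(d)(Z\cap T_i^\nu)\subseteq Z$. Irreducibility forces $P$ to be positive definite, so $\rho_\nu\le1$.
\end{proof}

To show that irreducibility is generic we use \cite[Theorem 1.1]{bggt} and the remarks following it: $SL_n(\C)$ contains a free group of any finite rank at least two in which every two noncommuting elements generate a Zariski dense subgroup of $SL_n(\C)$.

\begin{proposition}
\label{prop:generic}
Suppose $|L_0|\ge2$. There is a Lebesgue null set $\mathcal N\subset(\R^{n\times n})^{L_0}$, independent of the cells, with the following property. If $(A_i(d_i))_{i\in L_0}\notin\mathcal N$ for some choice of $d_i\in D_i$, then the system is $2$-irreducible.
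\end{proposition}
\begin{proof}
We first show that every $\xi$ lies in at least two of the sets $T_i^2$. The closed convex cones $C_i$ cover $\R^n$, because some cell contains $t\xi$ along a sequence $t\downarrow0$. Their interiors are nonempty. They are also disjoint, because $t\xi\in X_i$ for small $t>0$ when $\xi$ is interior to $C_i$. If $\xi$ belonged to $T_i^2$ only, both $\xi$ and $-\xi$ would be interior to $C_i$. Then $C_i=\R^n$, contradicting $|L_0|\ge2$.

Put all tuples containing a singular matrix into $\mathcal N$, and let the matrices $A_i=A_i(d_i)$ be invertible. Suppose that the real zero set $Z$ of a form $P$ of degree $m$ violates $2$-irreducibility. Regard $Z$ as a subset of $\mathbb P^{n-1}(\C)$, and consider the irreducible components of maximal dimension of its Zariski closure. If $Z'$ is one of them, then $Z\cap Z'$ is dense in $Z'$. By the first paragraph and the irreducibility of $Z'$, so is $Z\cap Z'\cap T_i^2\cap T_{i'}^2$ for some $i\ne i'$. Hence $A_iZ'$ and $A_{i'}Z'$ are again components of maximal dimension.

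These components thus form a finite directed graph in which each vertex has two outgoing edges with different labels. Choose $Z'$ in a strongly connected component that no edge leaves. Both edges from $Z'$ extend to closed walks. This gives two positive words $w,w'$ with $w(A)Z'=w'(A)Z'=Z'$. The words do not commute in the free group, since the walks begin with different labels. The complex forms of degree $m$ vanishing on $Z'$ make up a nonzero proper subspace, which is invariant under both $w(A)$ and $w'(A)$.

For fixed $(w,w',m)$, the tuples in $GL_n(\C)^{L_0}$ admitting a nonzero proper common invariant subspace form a Zariski closed set, because Grassmannians are complete. This set is proper by the cited theorem, because $SL_n(\C)$ acts irreducibly on forms of degree $m$. Its real points are therefore a null set. We add these countably many sets to $\mathcal N$.
\end{proof}

\subsection{Convergence below the Threshold}
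\label{sec:conv}
Lemma \ref{lem:rep} does not apply directly to $u-u\circ f_i$, which vanishes on $\{0\}\times D_i$ for $i\in L_0$. We first construct a certificate for the lowest-order terms. We then show how to extend it to all of $K_i$, and finally we approximate $\bar V$ by polynomials having the required lowest-order terms.

Fix $\nu$. For $i\in L_0$ let $\mathcal Q_i$ be empty if $\nu=1$, and let it be the set of products in \eqref{eq:pairs} if $\nu=2$. In both cases $T_i^\nu$ is the set where all members of $\mathcal Q_i$ are nonnegative. Let $G_i$ consist of the finite sums $\sum_ts_t^2\varphi_t$ whose terms all have the same degree in $x$, where each $s_t$ is an $x$-form and each $\varphi_t$ is $1$, some $-p_{i,j}$, or a member of $\mathcal Q_i$.

\begin{lemma}
\label{lem:graded}
Let $P$ and $F$ be $x$-forms of degree $2m\ge2$. Suppose that $P-\eta|x|^{2m}$ is a sum of squares of $x$-forms for some $\eta>0$, and that $F>0$ on $(T_i^\nu\setminus\{0\})\times D_i$. Then $P^jF\in G_i$ for all large $j$.
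\end{lemma}
\begin{proof}
Let $\mathcal A$ be the algebra of fractions $E/P^j$, where $E$ is an $x$-form of degree $2mj$. Let $\mathcal M$ consist of those that can be written with $E\in G_i$. Since $PG_i\subseteq G_i$, this is a quadratic module. The algebra is generated by the coordinates of $d$ and the fractions $y_\mu=x^\mu/P$ with $|\mu|=2m$.

The coordinates of $d$ satisfy the hypothesis of Lemma \ref{lem:rep}, because $r_i-|d|^2\in\mathcal M$. Writing $\mu=\beta+\beta'$ with $|\beta|=|\beta'|=m$, we see that
\[
|x|^{2m}\pm x^\mu=\big(|x|^{2m}-\tfrac12x^{2\beta}-\tfrac12x^{2\beta'}\big)+\tfrac12(x^\beta\pm x^{\beta'})^2
\]
is a sum of squares. Hence $1/\eta\pm y_\mu\in\mathcal M$.

Let $\chi:\mathcal A\to\R$ be a homomorphism that is nonnegative on $\mathcal M$. Then $\bar d=\chi(d)$ lies in $D_i$. Since $P/P=1$, some $\chi(y_\mu)$ is nonzero. From $y_\mu^{2m}=\prod_s(x_s^{2m}/P)^{\mu_s}$ we obtain an index $s$ with $c=\chi(x_s^{2m}/P)\ne0$, and necessarily $c>0$. Define $\xi_t=\chi(x_s^{2m-1}x_t/P)/c$, so that $\xi_s=1$. The identity
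\[
y_\mu\,(x_s^{2m}/P)^{2m-1}=\prod_t(x_s^{2m-1}x_t/P)^{\mu_t}
\]
gives $\chi(y_\mu)=c\,\xi^\mu$. Thus $\chi(E/P)=cE(\xi,\bar d)$ for every $x$-form $E$ of degree $2m$. Taking $E=|x|^{2m-2}\varphi$ with $\varphi\in\mathcal Q_i$ shows that $\xi\in T_i^\nu$. Therefore $\chi(F/P)>0$. Lemma \ref{lem:rep} gives $F/P\in\mathcal M$, and clearing denominators proves the claim.
\end{proof}

\begin{lemma}
\label{lem:jet}
If $\rho_\nu<1$, there are a positive definite form $U$ of degree $2r\geq 2$ and a number $\epsilon_0>0$ such that
\begin{equation}
\label{eq:jet}
U-U\circ f_i\in M_i^\nu+\epsilon_0|x|^{2r}+\m^{2r+1}\qquad\forall i\in L_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let a positive definite form $P_0$ of degree $m$ satisfy \eqref{eq:rate} with $\theta<1$. Put
\[
P=P_0^2+\eta|x|^{2m},\qquad P_i(x,d)=P(A_i(d)x)+\eta|x|^{2m}.
\]
For small $\eta>0$, compactness and homogeneity give $P-P_i>0$ on $(T_i^\nu\setminus\{0\})\times D_i$. By Lemma \ref{lem:graded}, both $P^j(P-P_i)$ and $P_i^j(P-P_i)$ lie in $G_i$ for large $j$. In each term of
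\[
P^N-P_i^N=\sum_{j=0}^{N-1}P^jP_i^{N-1-j}(P-P_i)
\]
one of the two exponents is at least $(N-1)/2$, and the other power is a sum of squares. So $P^N-P_i^N\in G_i$ for all $i\in L_0$ when $N$ is large. By the binomial theorem, $P_i^N-P(A_i(d)x)^N-\eta^N|x|^{2mN}$ is a sum of squares of $x$-forms. With $U=P^N$, $r=mN$ and $\epsilon_0=\eta^N$, we get
\[
U(x)-U(A_i(d)x)-\epsilon_0|x|^{2r}\in G_i .
\]
In this representation replace $A_i(d)x$ by $f_i(x,d)$ and each generator $\ell_{i,j}\ell_{i,j'}$ by $h_{i,j}h_{i,j'}$. Both sides change by elements of $\m^{2r+1}$, and \eqref{eq:jet} follows.
\end{proof}

The next lemma removes the remainder in $\m^{2r+1}$.

\begin{lemma}
\label{lem:glue}
Let $q\in M_i^\nu+\epsilon|x|^{2r}+\m^{2r+1}$ with $\epsilon>0$ and $r\ge1$. If $q>0$ at all points of $K_i$ with $x\ne0$, then $q\in M_i^\nu$.
\end{lemma}
\begin{proof}
Put $e=|x|^{2r}$. Write the remainder as $\sum_{t=1}^{t_0}c_tx^{\beta_t}x^{\beta'_t}$ with $|\beta_t|=|\beta_t'|=r$ and $c_t\in\m$. Let $\lambda=\epsilon/(2t_0)$. For each term,
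\[
cx^\beta x^{\beta'}+\Big(\lambda+\frac{c^2}{4\lambda}\Big)e
=\lambda\Big(x^\beta+\frac{cx^{\beta'}}{2\lambda}\Big)^2+\lambda(e-x^{2\beta})+\frac{c^2}{4\lambda}(e-x^{2\beta'})
\]
is a sum of squares. Hence $q-e\psi\in M_i^\nu$, where $\psi=\epsilon/2-\sum_tc_t^2/(4\lambda)$. There is $\delta>0$ such that $\psi\ge\epsilon/4$ on $K_i\cap\{|x|\le\delta\}$. Since $q\ge e\psi$ on $K_i$ and $q$ is positive away from $x=0$, we have $q\ge c_0e$ on $K_i$ for some constant $c_0>0$.

Consider the polynomials $a=(1-e/R^r)^{2N}$ and $b=(1-a)/e$. On $K_i$ we have $0\le a\le1$ and $b\ge0$, so
\[
a\psi+bq\ge a\psi+(1-a)c_0 .
\]
The right side is positive where $|x|\le\delta$. For large $N$ it is positive on the rest of $K_i$ too, because $a\to0$ uniformly there. Lemma \ref{lem:rep} gives $a\psi+bq\in M_i^\nu$. As $a$ and $e$ are sums of squares,
\[
q=a\,(q-e\psi)+e\,(a\psi+bq)\in M_i^\nu .\qedhere
\]
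\end{proof}

It remains to approximate $\bar V$, which may be discontinuous.

\begin{lemma}
\label{lem:approx}
Let $U$ be a positive definite form of degree $2r\ge2$. Suppose that, for some $c>0$, we have $U(y)-U(z)\ge c|y|^{2r}$ for all $(y,z)\in\Gamma$ with $|y|$ small. Then for every $\epsilon>0$ there are $\kappa>0$ and a polynomial $u$ such that
\begin{enumerate}
\item $u-u(0)-\kappa U\in\m^{2r+1}$;
\item $u(y)>u(z)$ for all $(y,z)\in\Gamma$ with $y\ne0$;
\item $u>H$ on $B$, and $\int_B(u-\bar V)\,dx\le6\epsilon\vol B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an open sublevel set $O\ni0$ of $U$ so small that $\bar O\subset B$, the assumed inequality holds for $y\in\bar O$, and $c_*=\max_{\bar O}H\le H(0)+\epsilon$. The $\Gamma$-successors of $\bar O$ form a compact subset of $O$. Put $H_*=\max\{H,c_*\}$, and note that $|H_*|\le1/2$.

A \emph{chain} from $x\in\R^n$ is a sequence $x=x_0,y_0,x_1,y_1,\dots,x_l,y_l$ with all $y_t\in B$ and $(y_t,x_{t+1})\in\Gamma$ for $t<l$. Its \emph{jumps} are the numbers $|x_t-y_t|$. Let $\Delta$ be their sum, and let $n_O$ be the number of indices $t$ with $y_t\notin O$.

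There are $\sigma>0$ and $l_0\ge1$ such that every chain whose jumps at times $t\ge1$ are below $\sigma$ satisfies
\begin{equation}
\label{eq:trap}
y_t\in O\ \Rightarrow\ y_{t+1}\in O,\qquad\text{and}\qquad y_t\in O\ \text{ for }t\ge l_0 .
\end{equation}
The first property holds for all small $\sigma$. If the second failed for all choices, there would be arbitrarily long chains with all $y_t\notin O$ and arbitrarily small jumps. A diagonal argument would then give an infinite path in the compact set $B\setminus O$, contrary to Assumption \ref{as:global}. We also take $\sigma$ so small that $\{|x|<2\sigma\}\subset O$. Cutting an arbitrary chain at its jumps of size at least $\sigma$ gives $n_O\le l_0(1+\Delta/\sigma)$.

Let $\eta=\epsilon/l_0$ and $\Lambda\ge(1+2\epsilon)/\sigma$. Define $W_\Lambda(x)$ as the supremum, over all chains from $x$, of the value $H_*(y_l)+\eta n_O-\Lambda\Delta$. This value is at most
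\begin{equation}
\label{eq:value}
H_*(y_l)+\epsilon-(\Lambda-\epsilon/\sigma)\Delta .
\end{equation}
So $W_\Lambda\le1/2+\epsilon$, and $W_\Lambda$ is $\Lambda$-Lipschitz on $\R^n$. Trivial chains give $W_\Lambda\ge H_*$ on $B$. Prepending one step to a chain gives
\begin{equation}
\label{eq:W}
W_\Lambda(y)\ge W_\Lambda(z)+\eta\,1_{B\setminus O}(y)\qquad\forall(y,z)\in\Gamma .
\end{equation}
Moreover, $W_\Lambda(x)=c_*$ for $|x|<\sigma$. Indeed, a chain from such an $x$ with $\Delta<\sigma$ has all $y_t\in O$, while a chain with $\Delta\ge\sigma$ has value at most $-1/2$ by \eqref{eq:value}.

Fix $x\in B$ and let $\Lambda\to\infty$. The numbers $W_\Lambda(x)$ decrease. Choose chains whose values are within $1/\Lambda$ of $W_\Lambda(x)\ge-1/2$. By \eqref{eq:value} they have $\Delta\to0$. By \eqref{eq:trap}, along a subsequence either $y_l\in O$, so that $H_*(y_l)=c_*$, or $l<l_0$ is constant and $(y_0,\dots,y_l)$ converges to a path from $x$. Using $\bar V\ge H(0)$, we obtain
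\[
\lim_{\Lambda\to\infty}W_\Lambda(x)\le\max\{\bar V(x),c_*\}+\epsilon\le\bar V(x)+2\epsilon .
\]
By dominated convergence we may fix $W=W_\Lambda$ with $\int_B(W-\bar V)\,dx\le3\epsilon\vol B$.

Let $B'$ be a closed ball containing $B$ and all its $\Gamma$-successors. Choose $\kappa>0$ with $\kappa U\le\eta/2$ on $B'$, and put $w=W+\epsilon+\kappa U$. For $(y,z)\in\Gamma$, \eqref{eq:W} shows that $w(y)-w(z)$ is at least $\eta/2$ if $y\notin O$, and at least $\kappa c|y|^{2r}$ if $y\in O$. Hence $w(y)-w(z)\ge c'|y|^{2r}$ on $\Gamma$ for some $c'>0$.

The function $(W-c_*)/|x|^{2r+2}$, extended by zero at the origin, is continuous. Approximate it within $\delta$ on $B'$ by a polynomial $v$, and set
\[
u=c_*+\epsilon+\kappa U+|x|^{2r+2}v .
\]
Property 1) holds, and $|u-w|\le\delta|x|^{2r+2}$ on $B'$. There is a constant $C$ with $|z|\le C|y|$ on $\Gamma$, because $f_i(0,d)=0$ for $i\in L_0$ and the other sets $Y_i$ stay away from the origin. Thus 2) holds for small $\delta$. Taking $\delta$ so small that $|u-w|<\epsilon$ on $B$ gives $W<u\le W+3\epsilon$ there, and hence 3).
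\end{proof}

\begin{theorem}
\label{thm:conv}
Let Assumptions \ref{as:local} and \ref{as:global} hold, and let $\nu\in\{1,2\}$. If $\rho_\nu<1$, then $\mathcal R^*$ contains a neighborhood of the origin and $\SDP_\nu$ converges.
\end{theorem}
\begin{proof}
Take $U$ from Lemma \ref{lem:jet}. Members of $M_i^\nu$ are nonnegative on $K_i$, and only locations in $L_0$ occur near the origin. So \eqref{eq:jet} gives the hypothesis of Lemma \ref{lem:approx}. It also shows that paths cannot leave small sublevel sets of $U$. Since $H(0)<0$, these sets lie in $\mathcal R^*$.

Given $\epsilon>0$, take $u$ from Lemma \ref{lem:approx}. For $i\in L_0$, property 1) and \eqref{eq:jet} give
\[
u-u\circ f_i\in M_i^\nu+\kappa\epsilon_0|x|^{2r}+\m^{2r+1}.
\]
Property 2) and Lemma \ref{lem:glue} then give $u-u\circ f_i\in M_i^\nu$. For $i\notin L_0$ the polynomial $u-u\circ f_i$ is positive on $K_i$, and each $(1+h_j^2)u-h_j$ is positive on $B$. Lemma \ref{lem:rep} supplies the certificates for these constraints. Hence $u$ is feasible at all sufficiently large degrees.

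Since every feasible solution dominates $\bar V$, the optimal values tend to $\int_B\bar V\,dx$, and near-optimal solutions $u_N$ tend to $\bar V$ in $L^1(B)$. For every $\delta>0$,
\[
\vol(\mathcal R^*\setminus S(u_N))\le\vol\{-\delta<\bar V<0\}+\delta^{-1}\|u_N-\bar V\|_{L^1(B)} .
\]
Let $N\to\infty$ and then $\delta\to0$. The opposite difference is null by Proposition \ref{prop:limit}.
\end{proof}

Theorems \ref{thm:empty} and \ref{thm:conv} combine as follows.

\begin{corollary}
Let Assumptions \ref{as:local} and \ref{as:global} hold, and let the system be $2$-irreducible. If $\rho_1\ne1$, then $\SDP_1$ has a feasible solution with $S(u)\ne\emptyset$ if and only if the linearizations are exponentially stable under arbitrary switching. If $\rho_2\ne1$ and some polynomial satisfying \eqref{eq:ineq} has $S(u)\ne\emptyset$, then $\SDP_2$ converges.
\end{corollary}

\begin{remark}
If every cell has at most one active constraint at the origin, as for a single smooth switching surface, then $T_i^2=\R^n$ and $\rho_2=\rho_1$. The joint spectral radius is then the threshold for all polynomials. The two rates can differ only when some cell has a corner.
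\end{remark}

\begin{remark}
Lemma \ref{lem:lead} uses the safety constraints only to see that $u$ is nonconstant. Theorem \ref{thm:empty} is therefore unaffected by a change of the objective or of the normalization $h_j/(1+h_j^2)$. Its proof also rules out common polynomial Lyapunov functions with the same decrease certificates.
\end{remark}

\section{Examples}
\label{sec:ex}
In this section we solve two undisturbed planar examples exactly. In both, $X=\{h\le0\}$ with $h=|x|^2-1$, and $B$ is any strictly larger disc containing the successors of $X$. For a parameter $\tau>0$, the four cells are determined by the signs of $\tau x_1-x_2$ and $\tau x_1+x_2$, with zero counted as positive. The two \emph{horizontal} cells, where the signs agree, have $T_i^2=\{|x_2|\le\tau|x_1|\}$. The two \emph{vertical} cells have $T_i^2=\{|x_2|\ge\tau|x_1|\}$. The maps are linear, and Assumption \ref{as:local} holds.

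\begin{example}
\label{ex:one}
Let $\tau=1$ and $A=\begin{pmatrix}1/4&1\\0&1/4\end{pmatrix}$. Apply $A$ in the horizontal cells and $A^\top$ in the vertical cells.
\end{example}

We have
\begin{equation}
\label{eq:ex1}
|x|^2-|Ax|^2=\tfrac12(x_1-x_2)(x_1+x_2)+\tfrac14(x_1-x_2)^2+\tfrac3{16}|x|^2 ,
\end{equation}
and exchanging the coordinates gives the corresponding identity for $A^\top$. The Euclidean norm thus contracts along every path. Assumption \ref{as:global} holds and $\mathcal R_0=X$.

The quartic $u=(|x|^4-1)/2$ is feasible for $\SDP_2$ and has $S(u)=X$. Its decrease certificate is \eqref{eq:ex1} multiplied by $(|x|^2+|Ax|^2)/2$, and its safety certificate is $(1+h^2)u-h=h^2|x|^4/2$.

On the other hand, the product $A^\top A$ shows that $\rho_1=\|A\|=(2+\sqrt5)/4>1$. The real zero set of a nonzero binary form consists of finitely many lines. The only line with a finite orbit under $A$ is the $x_1$-axis, and under $A^\top$ it is the $x_2$-axis. So the system is $1$-irreducible, and by Theorem \ref{thm:empty} the program of \cite{xz} returns the empty set at every degree. The contraction and the inequality $\rho_1>1$ survive small perturbations of the four matrices. By Proposition \ref{prop:generic}, so does the failure, for almost all such perturbations.

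\begin{example}
\label{ex:two}
Let $0<\tau<1$, $0<b<a$ and $ab<1$, and let $J(x_1,x_2)=(-x_2,x_1)$. Apply $aJ$ in the horizontal cells and $bJ$ in the vertical cells.
\end{example}

Away from the origin a path cannot use $aJ$ twice in succession. Hence $|x_{l+2}|\le ab|x_l|$, and Assumption \ref{as:global} holds. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $\tau^2$ and $\sqrt{1-\tau^4}$, and put $\gamma=\pi\mathsf K'/(4\mathsf K)$.

\begin{proposition}
\label{prop:ex}
In Example \ref{ex:two}, $\rho_1=a$ and $\rho_2=\max\{\sqrt{ab},\,ae^{-\gamma}\}$. The program $\SDP_1$ converges if $a<1$ and returns only the empty set if $a>1$. The program $\SDP_2$ converges if $a<e^\gamma$. If $a>e^\gamma$, every polynomial satisfying \eqref{eq:ineq} has $S(u)=\emptyset$.
\end{proposition}
\begin{proof}
This system is not irreducible, so we prove the lower bounds for all nonzero nonnegative forms $P$ of degree $m>0$. The emptiness claims then follow from Lemma \ref{lem:lead}, and the convergence claims from Theorem \ref{thm:conv}.

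For $\nu=1$, applying \eqref{eq:rate} twice with $aJ$ gives $\theta\ge a$, and $P=|x|^2$ attains this bound. For $\nu=2$, applying it with $aJ$ and then $bJ$ gives $\theta\ge\sqrt{ab}$. To go further, use the slope $z=x_2/x_1$, on which $J$ acts by $\iota(z)=-1/z$, and let $E=[-\tau,\tau]$. If $\zeta_1,\dots,\zeta_m$ are the roots of $P$ on the Riemann sphere, then for real $z$
\[
\phi_P(z):=\frac1m\log\frac{P(1,z)}{P(-z,1)}=\frac1m\sum_{t=1}^m\mathsf k(z,\zeta_t),\qquad \mathsf k(z,\zeta)=\log\Big|\frac{z-\zeta}{1+z\zeta}\Big| .
\]
The kernel is symmetric and changes sign when $\iota$ is applied to one argument. Apart from finitely many points, \eqref{eq:rate} says that
\begin{equation}
\label{eq:phi}
\phi_P\ge\log(a/\theta)\ \text{ on }E,\qquad\phi_P\ge\log(b/\theta)\ \text{ on }\R\setminus E .
\end{equation}

We use the potential of the condenser $(E,\iota E)$. The map $\zeta=\tau\,\mathrm{sn}(w,\tau^2)$ takes the rectangle $|\mathrm{Re}\,w|<\mathsf K$, $0<\mathrm{Im}\,w<\mathsf K'$ conformally onto the upper half-plane. It sends the bottom side to $E$ and the top side to $\iota E$ \cite{akhiezer}. Put $\Phi(\zeta)=\frac{\pi}{2\mathsf K}\mathrm{Im}\,w-\gamma$, and extend by $\Phi(\bar\zeta)=\Phi(\zeta)$. Then $\Phi$ is continuous on the sphere and harmonic off $E\cup\iota E$. It satisfies $|\Phi|\le\gamma$, with $\Phi=-\gamma$ on $E$ and $\Phi=\gamma$ on $\iota E$. Uniqueness for the Dirichlet problem gives $\Phi\circ\iota=-\Phi$.

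The flux of $\Phi$ out of $E$ is $4\mathsf K\cdot\pi/(2\mathsf K)=2\pi$. Its distributional Laplacian is therefore $2\pi(\mu-\iota_*\mu)$, where $\mu$ is the image on $E$ of the uniform probability measure on the bottom side. Consequently
\[
\Phi(\zeta)=\int\mathsf k(z,\zeta)\,d\mu(z),
\]
because the difference of the two sides is harmonic on the sphere and odd under $\iota$. Integrating the first inequality in \eqref{eq:phi} against $\mu$ gives $\log(a/\theta)\le\frac1m\sum_t\Phi(\zeta_t)\le\gamma$. Thus $\theta\ge ae^{-\gamma}$.

For the upper bound, let $\mathcal F$ be the uniform closure on $\R\cup\{\infty\}$ of the functions $\phi_P$ with $P$ positive definite. Taking products of forms shows that $\mathcal F$ is convex. It contains $0$, from $P=|x|^2$, and it contains $\mathsf k(\cdot,\zeta)$ for nonreal $\zeta$, from $P=|x_2-\zeta x_1|^2$. For $0<t<1$, the M\"obius map $\sigma_t(z)=(z+\mathrm it)/(1-\mathrm itz)$ satisfies $\mathsf k(\sigma_tz,\sigma_t\zeta)=\mathsf k(z,\zeta)$ and sends $\R\cup\{\infty\}$ into the open upper half-plane. Hence $\mathcal F$ contains
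\[
z\mapsto\int\mathsf k(z,\sigma_t\iota y)\,d\mu(y)=-\Phi(\sigma_t^{-1}z).
\]
Letting $t\to0$ and using convexity, we get $-s\Phi\in\mathcal F$ for $0\le s\le1$.

Let $\theta_0=\max\{\sqrt{ab},ae^{-\gamma}\}$ and $s=\gamma^{-1}\log(a/\theta_0)\in(0,1]$. Then $-s\Phi=\log(a/\theta_0)$ on $E$, and $-s\Phi\ge\log(\theta_0/a)\ge\log(b/\theta_0)$ everywhere. So \eqref{eq:phi} has a positive definite solution for every $\theta>\theta_0$.
\end{proof}

Take horizontal cells of opening $\pi/4$, that is, $\tau=\sqrt2-1$. The modulus $\tau^2$ is the descending Landen transform of $1/\sqrt2$, so $\mathsf K'=2\mathsf K$ and $\gamma=\pi/2$. The system is exponentially stable for every gain $a$ when $b$ is small. The program of \cite{xz} has its threshold at $a=1$. Pairwise products move the threshold to $a=e^{\pi/2}\approx4.81$, beyond which no polynomial succeeds.

\section{Conclusion and Future Work}
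\label{sec:con}
We studied the undiscounted semi-definite program of Xue and Zhan at an attracting equilibrium where cells meet in nondegenerate corners. For irreducible systems, and away from the borderline value, its success is decided by the joint spectral radius of the linearizations. Adding pairwise products of the cell constraints gives convergence up to the threshold at which polynomial solutions of the Bellman inequalities themselves stop returning nonempty sets.

Our results concern exact feasibility and a single polynomial for all locations, and they give no degree bounds. It would be useful to know how the required degree grows as $\rho_\nu$ approaches one, what happens at $\rho_\nu=1$, and which threshold applies when each location has its own polynomial.

\end{document}
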